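# PACMAN bounds with partial descriptions: fast rates accounting for Information and Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are trained with the negative log-loss and judged by their error probability. The PACMAN bound of Vera, Rey Vega and Piantanida links the two metrics at rate $1/n$. However, it charges all the information that the classifier carries about the training set, which is typically infinite for deterministic training. We prove a stronger point-wise bound that charges only the information in a partial description of the classifier. The part left undescribed is paid for through the Rademacher complexity $r$ of its log-odds. A complete description gives back the original theorem with a smaller confidence term. In general, if $\varepsilon$ is the information term of the description, the error probability of the soft classifier exceeds its training cross-entropy by at most $(\sqrt\varepsilon+Cr)^2$, where $C$ is absolute. The hypothesis classes are arbitrary, there are no logarithmic factors, and both the cross-entropy and the information have coefficient one. We show that this expression is optimal up to the value of $C$.

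*Keywords:* Generalization, Point-wise PAC bounds, Log-loss, Rademacher complexity, Shtarkov integral.

## 1 Introduction

A generalization bound is most useful when it concerns the classifier that is actually deployed, and when it involves the quantity that was actually minimized. Point-wise PAC bounds [3, 4, 5] meet the first requirement. Vera, Rey Vega and Piantanida [1] addressed the second. They wrote the mismatch between accuracy and empirical cross-entropy as a likelihood ratio and bounded it with Rényi divergences. Their bound scales as $1/n$ even when the training loss is not small.

The price is that the whole classifier enters the divergences. If training is deterministic and its output has a non-atomic law, these are infinite and the bound has no content. Sharper change of measure inequalities, such as the recent ones in [6], also require absolute continuity. Bounds based on Rademacher complexity do cover deterministic training. However, the general results [7, 8] lose powers of $\log n$ and contain a term of order $n^{-1/2}$ unless the training loss vanishes. We show that, for the pair formed by error probability and negative log-loss, both advantages can be had together.

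### 1.1 Our Contributions

- We extend the main theorem of [1] from the classifier to any partial description of it (Theorem 5). The original statement is the special case $r=0$, with $\log(2/\delta)$ reduced to $\log(1/\delta)$.
- We bound the error probability by the training cross-entropy plus $(\sqrt\varepsilon+Cr)^2$ (Theorem 6). Every worst-case Rademacher bound of order $n^{-1/2}$ thus gives a guarantee of order $1/n$ for deterministic classifiers. To our knowledge this is new even without the information term.
- We prove matching lower bounds (Theorem 7).
- The main step is a maximal inequality for the PACMAN likelihood ratio (Theorem 4). It rests on a log-free contraction inequality for the exponential map (Lemma 4).

Section 2 fixes the setting and reviews the closest results. Section 3 introduces descriptions and the maximal inequality. Section 4 contains the bounds, their optimality and three examples, and Section 5 concludes. The longer proofs are in the appendix.

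### 1.2 Notation and conventions

Logarithms are natural, and $C,C_0,C_1$ denote absolute constants. We write $Qg=\int g\,dQ$ and
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
The symbols $\sigma_1,\sigma_2,\dots$ denote uniform random signs, independent of each other and of everything else.

## 2 Setting and Basics

### 2.1 General Framework

The training set $S=(z_1,\dots,z_n)\sim p(S)$ consists of i.i.d. examples $z=(x,y)\in\mathcal Z$ with law $P$. We identify a soft classifier with the function $h:\mathcal Z\to(0,1)$, where $h(x,y)$ is the probability given to label $y$ at input $x$. The normalization $\sum_yh(x,y)=1$ is never needed in our upper bounds. Following [1], let
$$R_p(h)=1-Ph,\qquad \widetilde{\mathrm{CE}}_p(h)=-\log Ph,\qquad \mathrm{CE}_S(h)=-\frac1n\sum_{i=1}^n\log h(z_i).$$
Here $R_p(h)$ is the error probability of the soft classifier. The arg-max rule has error probability at most $2R_p(h)$, since $h\le1/2$ wherever it errs. The likelihood ratio of [1] is
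$$\frac{q(S|h)}{p(S)}=\prod_{i=1}^n\frac{h(z_i)}{Ph}=\exp\Big\{n\big[\widetilde{\mathrm{CE}}_p(h)-\mathrm{CE}_S(h)\big]\Big\}.\tag{1}$$

### 2.2 Some known bounds

Three results serve as our reference points.

**Theorem 1** [1, Sec. 4.1]. *Let $\alpha\in(0,1)\cup(1,\infty)$, $\beta>1$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$ and $h\sim p(h|S)$,*
$$\widetilde{\mathrm{CE}}_p(h)\le \mathrm{CE}_S(h)+\frac{\alpha-1}{\alpha n}D_\alpha\big(q(S|h)\|p(S|h)\big)+\frac{D_\beta\big(p(h|S)\|p(h)\big)}n+\Big(\frac1{\alpha n}+\frac1{(\beta-1)n}\Big)\log\frac2\delta .$$

This is the theorem we improve. It has a companion in terms of the information density, which follows from (1) and the exponential inequalities of [2, 3, 4].

**Theorem 2** [2, 3, 4]. *For any prior $\tilde p$, with probability at least $1-\delta$,*
$$\widetilde{\mathrm{CE}}_p(h)\le \mathrm{CE}_S(h)+\frac1n\log\frac{p(h|S)}{\delta\,\tilde p(h)} .$$

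Neither result uses the geometry of the hypothesis class. The next one is the optimistic rate for smooth losses, applied to the loss $1-h\le-\log h$.

**Theorem 3** [7, Theorem 1]. *Let $\bar r$ be the worst-case Rademacher complexity, with absolute values, of the log-odds of a class $\mathcal H$. Put $\gamma=\bar r^2\log^3n+\frac1n\log\frac1\delta$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$R_p(h)\le \mathrm{CE}_S(h)+C\Big(\sqrt{\gamma\,\mathrm{CE}_S(h)}+\gamma\Big).$$

A multi-output version, also with logarithmic factors, is given in [8]. The recent derandomization of [13] has remainders of order $n^{-1/2}$.

The idea of combining an information term with a geometric one is not ours. It appears through chaining [10], rate-distortion theory [11] and interpolation of divergences [12]. The closest work is by Grünwald and Mehta [9]. They control annealed risks by weighted Shtarkov integrals of families such as $q(S|h)$, and they relate these integrals to Rademacher complexity for bounded losses. We use the same integral. Our contribution is its estimate for the unbounded log-loss, localized and free of logarithms.

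## 3 PACMAN Analysis with Partial Descriptions

### 3.1 Definitions

The log-odds of $h$ is $f_h=\log\frac h{1-h}$. For a binary network with a sigmoid output, this is the logit multiplied by the sign of the label. Define
$$\mathfrak R_n(\mathcal H)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_if_h(z_i),\qquad B_p(h)=P\big[(1-h)^2\big].$$
There is no absolute value in $\mathfrak R_n$. Hence it vanishes for a single classifier, and it is unchanged when a fixed function is added to all log-odds.

**Definition.** A *description* of the learned classifier $h$ consists of a random variable $W$, jointly distributed with $(S,h)$, together with classes $\mathcal H_w$ and finite numbers $r(w)\ge\mathfrak R_n(\mathcal H_w)$ fixed before seeing the data, such that $h\in\mathcal H_W$ almost surely.

The *complete* description is $W=h$, $\mathcal H_h=\{h\}$, $r=0$. The *empty* description has constant $W$. In between, $W$ may be a quantized model, a noisy copy of the weights or a learned feature map. No restriction is placed on how $h$ is chosen inside $\mathcal H_W$.

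We make the usual measurability assumptions. The function $r$ is measurable. Each $\mathcal H_w$ has a countable subclass, measurable in $(w,z)$, of which every member is a pointwise sequential limit. The laws $p(w|S)$, and any prior $\tilde p(w)$, have densities with respect to a common $\sigma$-finite measure. No density is required for $h$.

### 3.2 A maximal inequality for the likelihood ratio

For fixed $h$, the ratio (1) has mean one. The following result gives a penalty that keeps the mean at most one after maximizing over a class.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for all $P$, $n$ and $\mathcal H$ with $\mathfrak R_n(\mathcal H)\le r<\infty$,*
$$\mathop{\mathbb E}_{S\sim p(S)}\ \sup_{h\in\mathcal H}\ \frac{q(S|h)}{p(S)}\exp\Big\{-C_0\,n\,r\Big(r+\sqrt{B_p(h)}\Big)\Big\}\le1 .$$

The proof occupies Appendices A.1–A.4. It matters that the penalty involves the second moment $B_p(h)$ and not the larger $R_p(h)$. This is what will remove the square-root term of Theorem 3.

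Given a description, set
$$\Delta_w(h)=C_0\,r(w)\Big(r(w)+\sqrt{B_p(h)}\Big),\qquad q(S|w)=\frac1{c_w}\sup_{h\in\mathcal H_w}q(S|h)e^{-n\Delta_w(h)},$$
where $c_w$ normalizes $q(\cdot|w)$. Theorem 4 says that $c_w\le1$. Therefore, almost surely,
$$\widetilde{\mathrm{CE}}_p(h)-\mathrm{CE}_S(h)\le\frac1n\log\frac{q(S|W)}{p(S)}+\Delta_W(h).\tag{2}$$
For the complete description, (2) reduces to the identity (1).

## 4 PACMAN Bounds: Main Results

### 4.1 A family of bounds using Rényi divergences

Fix a prior $\tilde p$ and $\beta>1$. Let $\varepsilon(\delta)$ denote either of the following quantities, chosen in advance:
$$\frac1n\Big[D_\beta\big(p(w|S)\|\tilde p(w)\big)+\frac\beta{\beta-1}\log\frac1\delta\Big]\qquad\text{or}\qquad\frac1n\log\frac{p(W|S)}{\delta\,\tilde p(W)}.\tag{3}$$

**Theorem 5.** *Consider any algorithm and any description. Let $\alpha\in(0,1)\cup(1,\infty)$, $\beta>1$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $(S,W,h)$,*
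$$\begin{aligned}\widetilde{\mathrm{CE}}_p(h)\le \mathrm{CE}_S(h)&+\frac{\alpha-1}{\alpha n}D_\alpha\big(q(S|W)\|p(S|W)\big)+\frac{D_\beta\big(p(w|S)\|p(w)\big)}n\\&+\Big(\frac1{\alpha n}+\frac1{(\beta-1)n}\Big)\log\frac1\delta+\Delta_W(h).\end{aligned}\tag{4}$$
*Likewise, with probability at least $1-\delta$,*
$$\widetilde{\mathrm{CE}}_p(h)\le \mathrm{CE}_S(h)+\varepsilon(\delta)+\Delta_W(h).\tag{5}$$

*Proof.* Put
$$Y_1=\log\frac{q(S|W)}{p(S|W)}-\frac{\alpha-1}\alpha D_\alpha\big(q(S|W)\|p(S|W)\big),\qquad Y_2=\log\frac{p(W|S)}{p(W)}-D_\beta\big(p(w|S)\|p(w)\big).$$
For $\alpha<1$ the first divergence is finite, because $q(S|W)/p(S)>0$. In the other cases an infinite divergence makes the claim trivial, and we then set the corresponding $Y_j$ to $-\infty$.

Conditioning on $W$ gives $\mathbb Ee^{\alpha Y_1}\le1$. Conditioning on $S$ gives $\mathbb Ee^{(\beta-1)Y_2}\le1$. With $1/\lambda=1/\alpha+1/(\beta-1)$, Hölder's inequality yields $\mathbb Ee^{\lambda(Y_1+Y_2)}\le1$. By Bayes' rule, the two log-ratios add up to $\log(q(S|W)/p(S))$. So Markov's inequality and (2) give (4).

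For (5), take instead
$$Y_1=\log\frac{q(S|W)\tilde p(W)}{p(S)p(W|S)},$$
which satisfies $\mathbb Ee^{Y_1}\le1$. Markov's inequality and (2) settle the second choice in (3). For the first choice, repeat the Hölder step with $\alpha=1$ and with $\tilde p(w)$ replacing $p(w)$ in $Y_2$. ∎

For the complete description, $\Delta_W=0$ and $q(S|W)=q(S|h)$. Then (4) is Theorem 1 with a strictly smaller confidence term, and (5) contains Theorem 2. That gain is only Hölder's inequality. The substance of Theorem 5 lies in the descriptions with $r>0$.

### 4.2 Fast rates for the error probability

The term $r\sqrt{B_p(h)}$ may look like a slow rate. However, a classifier with a positive gap must have a small variance, and this lets us eliminate $B_p(h)$.

**Theorem 6.** *Consider any algorithm and any description, and let $\delta\in(0,1]$. Write $r=r(W)$ and $\varepsilon=\max\{\varepsilon(\delta/2),0\}$. With probability at least $1-\delta$, both of the following hold:*
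$$\widetilde{\mathrm{CE}}_p(h)\le \mathrm{CE}_S(h)+\varepsilon+Cr\big(r+\sqrt\varepsilon+R_p(h)\big),\tag{6}$$
$$R_p(h)\le \mathrm{CE}_S(h)+\big(\sqrt\varepsilon+Cr\big)^2.\tag{7}$$

*Proof.* As a function of $f_h$, the log-odds of $\sqrt h$ has derivative $(1+\sqrt h)/2\le1$. By contraction (Appendix A.1), the classes $\{\sqrt h:h\in\mathcal H_w\}$ form a description of $\sqrt h$ with the same $W$ and $r$. Also $B_p(\sqrt h)\le B_p(h)$.

Let $\Lambda=\varepsilon+\Delta_W(h)$, and apply (5) at level $\delta/2$ to $h$ and to $\sqrt h$. With probability at least $1-\delta$,
$$-\log Ph\le \mathrm{CE}_S(h)+\Lambda,\qquad-\log P\sqrt h\le\tfrac12\mathrm{CE}_S(h)+\Lambda.\tag{8}$$
If $\mathrm{CE}_S(h)\ge-\log Ph$, both claims are immediate. Otherwise the second inequality in (8) gives
$$\Lambda\ge-\frac12\log\frac{(P\sqrt h)^2}{Ph}=-\frac12\log\Big(1-\frac{\mathrm{Var}(\sqrt h)}{Ph}\Big)\ge\frac{\mathrm{Var}(\sqrt h)}2\ge\frac{\mathrm{Var}(h)}8 .$$
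The last step holds because squaring is $2$-Lipschitz on $[0,1]$. Hence
$$B_p(h)=R_p(h)^2+\mathrm{Var}(h)\le R_p(h)^2+8\varepsilon+8C_0r^2+8C_0r\sqrt{B_p(h)},$$
and so
$$\sqrt{B_p(h)}\le R_p(h)+\sqrt{8\varepsilon}+\big(\sqrt{8C_0}+8C_0\big)r.$$
Substituting in the first inequality of (8) proves (6).

Finally, $\widetilde{\mathrm{CE}}_p\ge R_p+R_p^2/2$ and $CrR_p\le R_p^2/2+C^2r^2/2$. So (6) implies (7) after enlarging $C$. ∎

For the empty description, (7) shows that every algorithm with values in $\mathcal H$ satisfies, with probability at least $1-\delta$,
$$R_p(h)\le \mathrm{CE}_S(h)+C\,\mathfrak R_n(\mathcal H)^2+\frac2n\log\frac2\delta .\tag{9}$$
Compared with Theorem 3, both the factor $\log^3n$ and the whole square-root term have disappeared. The mismatch is essential here. With the same loss on both sides, the central limit theorem rules out such a bound even for one fixed classifier.

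### 4.3 About the optimality of the bounds

**Theorem 7.**

*(a) Let $n\ge1$, $r\in(0,1]$ and $\rho\in(0,\frac12]$. There is a learning problem, with an empty description of complexity $r$, in which $R_p(h)$ is arbitrarily close to $\rho$ and, almost surely,*
$$\widetilde{\mathrm{CE}}_p(h)-\mathrm{CE}_S(h)\ge r\rho/2.$$
*For $\rho=r/4$, it also satisfies $R_p(h)-\mathrm{CE}_S(h)\ge r^2/16$.*

*(b) Let $K\ge8$, let $M\ge K^2$ be an integer, and let $n$ be large enough. There are $J\in[M/4,M/2]$, a learning problem, a description with $r=K/\sqrt n$ and a prior such that $p(w|S)\le e^J\tilde p(w)$ and, with probability as close to one as desired,*
$$R_p(h)-\mathrm{CE}_S(h)\ge\Big(\sqrt{J/n}+\frac r{32}\Big)^2 .$$

The proof is given in Appendix A.5. Part (a) shows that $rR_p(h)$ is needed in (6) and that $r^2$ is needed in (7). In part (b), the information density and all the Rényi divergences to the prior are at most $J$. Taking $M\gg K^2$ shows that the coefficient of $\varepsilon$ in (7) cannot be lowered, and that the cross term $r\sqrt\varepsilon$ cannot be dropped.

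### 4.4 Examples

We take labels $y\in\{-1,1\}$ and a sigmoid output.

**Example 1 (Deterministic deep networks).** Consider ReLU networks of depth $d$ without biases, with inputs in the Euclidean unit ball and layers of Frobenius norm at most $M_1,\dots,M_d$. By [14, Theorem 1],
$$\mathfrak R_n\le\frac{(\sqrt{2d\log2}+1)\prod_jM_j}{\sqrt n}.$$
For any training procedure, (9) then gives, with probability at least $1-\delta$,
$$R_p(h)\le \mathrm{CE}_S(h)+\frac{C\,d\prod_jM_j^2+2\log(2/\delta)}n .$$

**Example 2 (Random backbone, fine-tuned head).** Let $W\sim p(w|S)$ determine a logit $F_W$ and a feature map $\phi_W$ with $\|\phi_W\|\le1$. Let the final logit be $F_W+\langle v,\phi_W\rangle$, where $v$ is fitted arbitrarily on the same data subject to $\|v\|\le b$. Then $r=b/\sqrt n$, and with probability at least $1-\delta$,
$$R_p(h)\le \mathrm{CE}_S(h)+\frac1n\left(\sqrt{D_2\big(p(w|S)\|\tilde p(w)\big)+2\log\tfrac2\delta}+Cb\right)^2 .$$
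The information carried by $v$ may be infinite.

**Example 3 (Linear classifiers, explicit constants).** Our general constants are large. For logits $\langle v,x\rangle$ with $x\in\mathbb R^d$ and $\|x\|\le1$, the Gaussian perturbation technique of [15] gives small ones. With probability at least $1-\delta$, simultaneously for all $v$,
$$R_p(h_v)\le \mathrm{CE}_S(h_v)+\frac{3.5\|v\|^2+2\log(1/\delta)}n .\tag{10}$$

To see this, let $\tau^2=\log\frac43$ and
$$g_\theta(x,y)=\big(1+e^{-y\langle\theta,x\rangle-\tau^2\|x\|^2/2}\big)^{-1/2}.$$
By (1), $\mathbb Ee^{n[R_p(g_\theta)-\mathrm{CE}_S(g_\theta)]}\le1$. Apply the Markov and Donsker–Varadhan inequalities with prior $N(0,\tau^2I)$. With probability at least $1-\delta$, for all $v$,
$$\mathop{\mathbb E}_{\theta\sim N(v,\tau^2I)}\big[R_p(g_\theta)-\mathrm{CE}_S(g_\theta)\big]\le\frac1n\Big(\frac{\|v\|^2}{2\tau^2}+\log\frac1\delta\Big).$$

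At a fixed example, $g_\theta=(1+aL)^{-1/2}$, where $a=e^{-y\langle v,x\rangle}$ and $L$ is log-normal with $\mathbb EL=1$ and $\mathbb EL^2\le\frac43$. Jensen's inequality gives $\mathbb E[-\log g_\theta]\le-\frac12\log h_v$. Next, $1-(1+t)^{-1/2}\ge2t/(4+3t)$ for $t\ge0$. Jensen's inequality under the law tilted by $L$ then gives
$$\mathbb E[1-g_\theta]\ge\frac{2a}{4+3a\,\mathbb EL^2}\ge\frac{1-h_v}2 .$$
Since $1/\tau^2<3.5$, (10) follows.

## 5 Conclusion

The PACMAN bound survives when the classifier is replaced by a partial description of it. For the error probability, information and Rademacher complexity then combine as $(\sqrt\varepsilon+Cr)^2$, and this form is optimal up to $C$. The $1/n$ scaling found in [1] therefore extends to deterministic training, with no logarithmic loss. Two limitations remain. The general constant is far too large for numerical certificates, and the complexity is a worst case over inputs.

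## A Appendix

### A.1 About Rademacher averages

All classes in Lemmas 1–5 are finite. We use four standard facts.

- *Contraction* [16, Lemma 26.9]. If $|x_i(\theta)-x_i(\theta')|\le|y_i(\theta)-y_i(\theta')|$ for all $i,\theta,\theta'$, then $\mathbb E\sup_\theta\sum_i\sigma_ix_i(\theta)\le\mathbb E\sup_\theta\sum_i\sigma_iy_i(\theta)$.
- *Symmetrization* [16, Lemma 26.2]. For bounded functions and i.i.d. $Z_i\sim P$, we have $\mathbb E\max_g\sum_i(g(Z_i)-Pg)\le2\,\mathbb E\max_g\sum_i\sigma_ig(Z_i)$.
- *Khintchine's inequality* [17]. $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$.
- *Unions.* Let $V_1,\dots,V_N$ be finite subsets of the Euclidean unit ball and $F_j=\max_{v\in V_j}\langle\sigma,v\rangle$. Then $\log\mathbb Ee^{\lambda(F_j-\mathbb EF_j)}\le2\lambda^2$ for $\lambda\ge0$ [18, Theorem 6.7 and its proof]. Consequently $\mathbb E\max_jF_j\le\max_j\mathbb EF_j+\sqrt{8\log N}$.

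For a class $\mathcal F$ of real functions, define
$$K_k(\mathcal F)=\sup_{z_1,\dots,z_k}\ \sup_{\|a\|_2\le1}\ \mathbb E\max_{f\in\mathcal F}\sum_{i=1}^k\sigma_ia_if(z_i).$$
This quantity is nondecreasing in $k$, and $|f(z)-f'(z)|\le2K_1(\mathcal F)$ for $f,f'\in\mathcal F$. It is unchanged when a fixed function is added to the class. By contraction, it grows by a factor at most $L$ when an $L$-Lipschitz map, possibly depending on $z$, is applied to the values.

**Lemma 1.** *(a) $K_n(\{f_h:h\in\mathcal H\})\le\sqrt{8n}\,\mathfrak R_n(\mathcal H)$.*

*(b) If the domain of $\mathcal F$ has $n$ points, then $K_k(\mathcal F)\le K_n(\mathcal F)$ for all $k$.*

*Proof.* (a) Given $z_1,\dots,z_n$ and $a$, repeat $z_i$ exactly $k_i=\lceil na_i^2\rceil$ times. This makes at most $2n$ points. Adding points cannot decrease an expected Rademacher maximum. Padding to $2n$ points and splitting them in two halves gives
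$$\mathbb E\max_h\sum_iT_if_h(z_i)\le2n\,\mathfrak R_n(\mathcal H),$$
where the $T_i$ are independent sums of $k_i$ signs.

Write $T_i=\sigma_i|T_i|$ in law, and note that $\mathbb E|T_i|\ge\sqrt{n/2}\,|a_i|$. By Jensen's inequality and contraction, the left side is at least $\sqrt{n/2}\;\mathbb E\max_h\sum_i\sigma_ia_if_h(z_i)$.

(b) Grouping equal points turns the sum into $\sum_zT_zf(z)$. The $T_z$ are independent and symmetric, with $\mathbb E\|T\|_2^2\le1$. Conditioning on their absolute values bounds the expected maximum by $K_n(\mathcal F)\,\mathbb E\|T\|_2\le K_n(\mathcal F)$. ∎

### A.2 Two bounds on the Shtarkov integral

Let $\mathcal G$ be a class of functions that are bounded above, with $K_1(\mathcal G)<\infty$. For i.i.d. $Z_i\sim P$, put
$$p_g=\frac{e^g}{Pe^g},\qquad\Sigma_k(\mathcal G)=\mathbb E\max_{g\in\mathcal G}\prod_{i=1}^kp_g(Z_i).$$
The next lemma is an analogue of the bound on the Wills functional by the Gaussian width [19]. The coupling in part (b) is in the spirit of the one used in smoothed online learning [20].

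**Lemma 2.** *(a) $\log\Sigma_k(\mathcal G)\le8\sqrt k\,K_k(\mathcal G)$.*

*(b) If $g\le0$ and $Pe^g\ge\frac12$ for all $g\in\mathcal G$, then, with i.i.d. $Z_i\sim P$,*
$$\log\Sigma_k(\mathcal G)\le4\,\mathbb E\max_g\sum_{i=1}^k\sigma_ig(Z_i).$$

*Proof.* Fix $g_0\in\mathcal G$, and put $P_0=p_{g_0}P$ and $\bar g=g-g_0$. The functions $\bar g$ are bounded. Let $Q$ be the exchangeable law with density $\max_g\prod_ip_g(z_i)/\Sigma_k$ with respect to $P^k$. Throughout this proof $Z=(Z_1,\dots,Z_k)\sim Q$, and $Q_i$ is the conditional law of $Z_i$ given $Z_{<i}$.

Let $\hat g$ be $\bar g$ for the first maximizer $g$ in a fixed ordering of $\mathcal G$. It is a symmetric function of $Z$, and
$$\mathrm{KL}(Q\|P_0^k)=\sum_i\mathbb E\big[\hat g(Z_i)-\log P_0e^{\hat g}\big]-\log\Sigma_k .$$
By the chain rule, the left side equals $\sum_i\mathbb E\,\mathrm{KL}(Q_i\|P_0)$. The Donsker–Varadhan inequality gives $\mathrm{KL}(Q_i\|P_0)\ge Q_i\bar g-\log P_0e^{\bar g}$ for all $g$ at once, hence also for $\hat g$. Therefore
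$$\log\Sigma_k\le\sum_{i=1}^k\mathbb E\big[\hat g(Z_i)-Q_i\hat g\big].\tag{11}$$
In $Q_i\hat g$, the selected function is held fixed during the integration.

(a) Write $K=K_k(\mathcal G)$. The term $i=1$ is at most $Q_1(\max_g\bar g-\min_g\bar g)\le2K$.

For $i\ge2$, let $l=\min(i-1,k-i+1)$. Exchangeability and the symmetry of $\hat g$ give
$$\mathbb E\,\hat g(Z_i)=\frac1l\sum_{j=1}^l\mathbb E\,\hat g(Z_j),\qquad Q_i\bar g=\frac1l\sum_{j=1}^l\mathbb E\big[\bar g(Z_{i+j-1})\,\big|\,Z_{<i}\big]\quad\text{for each fixed }g.$$
Replace $\hat g$ by a maximum over $g$ and apply Jensen's inequality given $Z_{<i}$. The $i$-th term of (11) is then at most
$$\frac1l\,\mathbb E\max_g\sum_{j=1}^l\big(\bar g(Z_j)-\bar g(Z_{i+j-1})\big).$$
Swapping $Z_j$ with $Z_{i+j-1}$ preserves $Q$, so signs may be inserted in this sum. Splitting it in two bounds the term by $2K/\sqrt l$. Each value $l\le k/2$ occurs at most twice. Hence
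$$\log\Sigma_k\le2K+8K\sqrt{k/2}\le8K\sqrt k.$$

(b) With the other coordinates fixed, the density of $Q$ is proportional to $z\mapsto\max_gc_ge^{g(z)}$ for some $c_g>0$. This function is at most $\max_gc_g$, and its $P$-mean is at least $\frac12\max_gc_g$. So the conditional law of one coordinate given all the others is at most $2P$. Averaging gives $Q_i\le2P$.

Given $Z$, draw $Y_1,\dots,Y_k$ independently from the probability measures
$$\tfrac12\delta_{Z_i}+P-\tfrac12Q_i .$$
The variables $Y_{<i}$ depend on $Z$ only through $Z_{<i}$. Thus, given $(Z_{<i},Y_{<i})$, the variable $Z_i$ has law $Q_i$ and $Y_i$ has law $P$. It follows that $Y\sim P^k$. Moreover,
$$\mathbb E\big[\hat g(Y_i)-P\hat g\,\big|\,Z\big]=\tfrac12\big(\hat g(Z_i)-Q_i\hat g\big).$$
By (11), $\log\Sigma_k\le2\,\mathbb E\max_g\sum_i(\bar g(Y_i)-P\bar g)$. Symmetrization finishes the proof, since the fixed function $g_0$ disappears on averaging over the signs. ∎

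### A.3 Hellinger covers and contraction for the exponential map

**Lemma 3.** *Let $\eta\in(0,1]$, $K>0$ and $k=\lceil(32K/\eta^2)^2\rceil$, and suppose that $K_k(\mathcal G)\le K$. Then $\{\sqrt{p_g}:g\in\mathcal G\}$ is covered by $N$ closed balls of radius $\eta$ in $L^2(P)$, centered at its own elements, with*
$$\log N\le265K^2/\eta^2.$$

*Proof.* Suppose first that $K\le\eta$. For $g,g'\in\mathcal G$, let $\psi(\lambda)=\log P\big(p_ge^{\lambda(g'-g)}\big)$. Since $|g'-g|\le2K$, we have $\psi''\le4K^2$. So
$$P\sqrt{p_gp_{g'}}=e^{\psi(1/2)-\psi(1)/2}\ge e^{-K^2/2}.$$
All distances are then at most $K$, and one ball suffices.

Now let $K>\eta$. Take a maximal family of $N$ elements at pairwise distances greater than $\eta$. By maximality it gives a cover. Let $\pi_1,\dots,\pi_N$ be the corresponding $k$-fold product densities, and put $x=8K\sqrt k$. For $i\ne j$,
$$P^k\sqrt{\pi_i\pi_j}\le e^{-k\eta^2/2}\le e^{-2x}.$$
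We have $\sum_j\pi_j\le\sqrt{\max_j\pi_j}\,\sum_j\sqrt{\pi_j}$. Integrating, and using the Cauchy–Schwarz inequality and Lemma 2(a), we get
$$N^2\le e^x\big(N+N^2e^{-2x}\big).$$
Thus $N\le e^x/(1-e^{-x})$. Since $256\le x\le264K^2/\eta^2$, we conclude that $\log N\le x+1\le265K^2/\eta^2$. ∎

For $t\in\mathbb R^n$, write $e^t=(e^{t_1},\dots,e^{t_n})$. Ordinary contraction would give the next lemma with the norm of the coordinatewise maximum of the vectors $e^t$. We need the maximum outside the norm.

**Lemma 4.** *For every finite $T\subset\mathbb R^n$, viewed as a class of functions on $\{1,\dots,n\}$,*
$$\mathbb E\max_{t\in T}\sum_i\sigma_ie^{t_i}\le3000\,K_n(T)\max_{t\in T}\|e^t\|_2 .$$

*Proof.* Let $A_n$ be the best constant in this inequality over all finite $T\subset\mathbb R^n$. Adding a constant to all coordinates rescales both sides equally. So we may assume $\max_t\|e^t\|_2=1$, and also $K:=K_n(T)>0$. All coordinates are then nonpositive, and the exponential is $1$-Lipschitz there. Contraction gives $A_n\le\sqrt n<\infty$.

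By Lemma 1(b), we may apply Lemma 3 to the class $2T$, with $P$ uniform and $\eta=1/16$. This partitions $T$ into $N$ cells, where $\log N\le265\cdot1024\,K^2$. Each cell has a positive unit vector $b$ such that
$$\Big\|\frac{e^t}{\|e^t\|_2}-b\Big\|_2\le\frac1{16}$$
on the cell. In particular $e^{t_i}\le b_i+d_i(t)$, with $d(t)\ge0$ and $\|d(t)\|_2\le1/16$.

Fix a cell and let $\chi_i(u)=u\min\{1,u/(8b_i)\}$ for $u>0$. Split
$$e^{t_i}=\big[e^{t_i}-\chi_i(e^{t_i})\big]+e^{t_i'},\qquad t_i'=t_i+\min\{0,\,t_i-\log(8b_i)\}.$$

The bracket vanishes when $u=e^{t_i}\ge8b_i$. Otherwise its derivative in $t_i$ is $u-u^2/(4b_i)\in[-8b_i,b_i]$. So it is $8b_i$-Lipschitz, and it contributes at most $8K$ to the expected maximum over the cell.

For the second part, $t_i'$ is $2$-Lipschitz in $t_i$, so the set of vectors $t'$ has $K_n\le2K$. Also, $\chi_i$ is increasing and $2$-Lipschitz, with $\chi_i(b_i)=b_i/8$. Hence $e^{t_i'}\le b_i/8+2d_i(t)$, which gives $\|e^{t'}\|_2\le1/4$. By the definition of $A_n$, this part contributes at most $A_nK/2$.

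The bound for unions now gives
$$\mathbb E\max_{t\in T}\sum_i\sigma_ie^{t_i}\le8K+\tfrac12A_nK+\sqrt{8\log N}\le\big(1482+\tfrac12A_n\big)K .$$
Thus $A_n\le1482+A_n/2$. Since $A_n$ is finite, $A_n\le3000$. ∎

### A.4 Proof of Theorem 4

We first treat classes with a common bound on $B_p$. Splitting a Shtarkov integral over cells goes back to [21]; see also [9]. Step 1 below is the usual self-bounding argument of local Rademacher analysis [22]. We use throughout that $\log h$ and $\log(1-h)$ are $1$-Lipschitz functions of $f_h$.

**Lemma 5.** *Let $K>0$ and $s\ge64K$. Suppose that $K_n(\{f_h:h\in\mathcal H\})\le K$ and that $nB_p(h)\le s^2$ for all $h\in\mathcal H$. Then*
$$\log\Sigma_n(\{\log h:h\in\mathcal H\})\le C_1Ks.$$

*Proof.* If $s^2>n/4$, Lemma 2(a) gives the bound $8K\sqrt n\le16Ks$. Assume from now on that $s^2\le n/4$. Write $u_h=1-h$, and let $\|\cdot\|$ be the norm of $L^2(P)$. Then $\|u_h\|\le s/\sqrt n\le\frac12$, so $Ph\ge\frac12$.

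*Step 1: the Rademacher average of the errors.* For i.i.d. $Z_i\sim P$, put
$$\Gamma=\mathbb E\max_h\sum_i\sigma_iu_h(Z_i),\qquad V^2=\max_h\sum_iu_h(Z_i)^2 .$$
Lemma 4, applied conditionally to the vectors $(\log u_h(Z_i))_i$, gives $\Gamma\le3000K\,\mathbb EV$. Symmetrization and contraction give $\mathbb EV^2\le s^2+4\Gamma$. So $\Gamma\le3000K\sqrt{s^2+4\Gamma}$. Since $K\le s$, this implies
$$\Gamma\le3000Ks+4\cdot3000^2K^2\le CKs.\tag{12}$$

*Step 2: locating the large losses.* Apply Lemma 3 to $\{2\log u_h\}$, with $2K$ in place of $K$ and $\eta^2=64K/s\le1$. This is allowed because $k=\lceil s^2\rceil\le n$. We obtain a partition of $\mathcal H$ into at most $e^{17Ks}$ cells.

Fix a cell with center $h_0$, and put
$$b=\frac s{\sqrt n}\,\frac{u_{h_0}}{\|u_{h_0}\|},\qquad d_h=\frac s{\sqrt n}\left|\frac{u_h}{\|u_h\|}-\frac{u_{h_0}}{\|u_{h_0}\|}\right|,\qquad A=\{b>\tfrac14\}.$$
For $h$ in the cell,
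$$u_h\le b+d_h,\qquad nPd_h^2\le64Ks,\qquad nP(A)\le16s^2 .$$

Define $h'=h$ on $A$ and $h'=\max(h,\frac12)$ outside $A$. Outside $A$,
$$0\le h'-h=(u_h-\tfrac12)_+\le(d_h-\tfrac14)_+\le d_h^2 .$$
Since $Ph\ge\frac12$, we get $(Ph'/Ph)^n\le e^{2nPd_h^2}\le e^{128Ks}$. Hence
$$\prod_i\frac{h(z_i)}{Ph}\le e^{128Ks}\prod_i\frac{h'(z_i)}{Ph'} .\tag{13}$$

*Step 3: the integral of a cell.* Lemma 2(b) applies to $\mathcal G'=\{\log h':h\text{ in the cell}\}$. On $A$, the function $\log h'$ is $1$-Lipschitz in $f_h$. Outside $A$, it is $2$-Lipschitz in $u_h$. Splitting the Rademacher sum accordingly,
$$\log\Sigma_n(\mathcal G')\le4\Big(K\,\mathbb E\sqrt{\#\{i:Z_i\in A\}}+2\Gamma\Big)\le16Ks+8\Gamma .$$

Now use (13) and sum over the cells. The logarithm of the full integral is at most $(17+128+16)Ks+8\Gamma$, and (12) completes the proof. ∎

*Proof of Theorem 4.* By dominated convergence, the expression inside the supremum is continuous under pointwise convergence of $h$. By separability and monotone convergence, it therefore suffices to treat finite $\mathcal H$.

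Put $K=\sqrt{8n}\,r$. By Lemma 1(a), $K$ bounds $K_n$ of the log-odds. If $K=0$, the class is a single function and the expectation equals one. Assume $K>0$.

Let $s(h)=\sqrt{nB_p(h)}>0$. Any two of the functions $\log(1-h)$ differ by at most $2K$. So $\log s(h)$ ranges in an interval of length at most $2K$. Partition $\mathcal H$ into $N\le1+\lfloor2K\rfloor$ groups, in each of which $s(h)$ varies by a factor at most $e$. We have $\log N\le4K^2$: if $2K<1$ then $N=1$, and otherwise $\log N\le2K\le4K^2$.

Apply Lemma 5 to each group, with $s$ equal to $64K$ plus the largest $s(h)$ in the group. This gives
$$\mathbb E\max_{h\text{ in the group}}\frac{q(S|h)}{p(S)}\exp\big\{-C_1K\big(e\,s(h)+64K\big)\big\}\le1 .$$
Summing over the groups,
$$\mathbb E\max_{h\in\mathcal H}\frac{q(S|h)}{p(S)}\exp\big\{-eC_1Ks(h)-(64C_1+4)K^2\big\}\le1 .$$
Since $Ks(h)=\sqrt8\,nr\sqrt{B_p(h)}$ and $K^2=8nr^2$, the theorem follows. ∎

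### A.5 Proof of Theorem 7

In both parts, $x$ is uniform on $\{1,\dots,N\}$ and the binary label equals $1$ almost surely. The class $\mathcal H_w$ consists of the logits $F_w+\xi$ with $\sum_x\xi(x)^2\le nr^2$. The Cauchy–Schwarz inequality gives $\mathfrak R_n(\mathcal H_w)\le r$. We let $N\to\infty$ with everything else fixed.

(a) Take $W$ constant and $F\equiv\log\frac{1-\rho}\rho$. The algorithm sets $\xi=r$ at the training inputs and $\xi=0$ elsewhere. Uniformly in $S$, we have $R_p(h)\to\rho$ from below, and
$$\widetilde{\mathrm{CE}}_p(h)-\mathrm{CE}_S(h)\to-\log\big(1-\rho(1-e^{-r})\big)>\frac{r\rho}2 .$$
This proves the first claim for large $N$. Since $\widetilde{\mathrm{CE}}_p\le R_p+R_p^2$ when $R_p\le\frac12$, we also get $R_p(h)-\mathrm{CE}_S(h)\ge r\rho/2-\rho^2$. For $\rho=r/4$, this equals $r^2/16$.

(b) Let $n>2M$. Under the prior, $W\subset\{1,\dots,N\}$ contains each point independently with probability $2M/n$. Let $F_w=0$ on $w$ and $F_w=\log N$ elsewhere.

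If the training inputs are distinct, the algorithm draws $W$ from the prior conditioned on containing exactly $M$ of them. It sets $\xi=K/\sqrt M$ at these $M$ points and $\xi=0$ elsewhere. If the inputs are not distinct, it draws $W$ from the prior and sets $\xi=0$. In both cases $p(w|S)\le e^J\tilde p(w)$, where
$$J=-\log\mathbb P\big(\mathrm{Bin}(n,2M/n)=M\big)\ \xrightarrow[n\to\infty]{}\ 2M-M\log(2M)+\log M! .$$
By Stirling's bounds, this limit lies between $(1-\log2)M$ and $(1-\log2)M+1+\frac12\log M$. Since $M\ge64$, for all large $n$,
$$M/4\le J\le(1-\log2)M+\sqrt M\le M/2 .$$

Fix such an $n$. As $N\to\infty$, the inputs are distinct with probability tending to one. In probability, $nR_p(h)\to M$ and
$$n\,\mathrm{CE}_S(h)\to M\log\big(1+e^{-K/\sqrt M}\big)\le M\log2-\tfrac14K\sqrt M,$$
where we used $K\le\sqrt M$. The limit of $n[R_p(h)-\mathrm{CE}_S(h)]$ is therefore at least
$$J-\sqrt M+\tfrac14K\sqrt M\ \ge\ J+\tfrac18K\sqrt M\ >\ J+\tfrac18K\sqrt J\ \ge\ \Big(\sqrt J+\frac K{32}\Big)^2 .$$
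The first inequality uses $K\ge8$, and the last uses $K\le2\sqrt J$. Taking $N$ large enough completes the proof. ∎
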